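# Convex Ordering of Currents in Stationary Queuing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite open Jackson network in its steady state, with service rates that are nondecreasing and at most polynomial in the queue lengths. The mean currents do not depend on these rates. According to Chernyak, Chertkov, Goldberg and Turitsyn, neither do their large deviations in the uncongested regime. We ask: "In which direction does a change of the servers move the distribution of the currents at a finite time?" A static test decides the question. If the stationary instantaneous service rate of each station increases in convex order, then the vector of edge currents over any time interval increases in directionally convex order. The test is also necessary if the conclusion is to hold for all self-loop rates. In particular, adding, accelerating or pooling servers in an $M/M/m$ network never makes a nonnegative combination of currents less variable. Its variance increases strictly exactly when a modified station has a counted edge both upstream and downstream. The extremes of the order are independent Poisson currents and a compound Poisson law with the universal generating function. For biases of one sign, that function is therefore an upper bound at all times, with or without congestion.

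## I. Introduction

### A. Universality of currents and the role of the servers

In an open Jackson network [2,3], customers enter, move at random between stations, and eventually leave. The current $J_{ij}(t)$ counts the crossings of the directed edge $(i,j)$ during $[0,t]$. The servers determine when a customer moves, but not where. Hence the stationary mean of $J_{ij}(t)$ does not depend on them.

Chernyak, Chertkov, Goldberg and Turitsyn [1] argued that much more is independent of the servers. In an "uncongested" regime they found a universal Cramér function for the currents. Dependence on the servers remains in a prefactor, and it reaches the exponent in a second, "congested" regime. Related statements for zero-range processes appear in [4,5]. At the Gaussian level, Nazarathy and Scheinhardt [6] proved that the asymptotic covariance of the flows is that of a network with zero service times.

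These results describe limits in which the servers drop out. We ask whether the dependence that remains has a definite sign. If one station receives an extra server, does a current elsewhere become more regular or less regular? Two effects compete. The station releases its customers sooner, but it also holds fewer of them when the observation starts. The effects cancel exactly in the mean, so no pathwise domination of one current by the other can give the answer.

### B. Currents with feedback

By theorems of Burke, Melamed, and Walrand and Varaiya [7–9], the stationary flow on an edge is Poisson exactly when no customer can cross the edge twice. For the other edges, Barbour and Brown [10] bounded the distance from a Poisson process. They used an extra customer who receives only the spare service effort, and Lemma 1 below is a version of their construction. The variance of such a flow is at least its mean [11, Proposition 3.1]; see also [12].

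### C. Comparison of queuing systems

Monotonicity of throughput in the service rates is classical [13,14]. Dependence orders have been used to show that a more variable input causes more congestion [15,16], and to compare queue-length processes with a common stationary law [17]. In our problem the input is fixed, the throughputs agree, and the stationary laws differ. We know of no earlier result that orders the stationary flows of two such networks.

Our proof differentiates an interpolation between two dynamics, a standard device [18]. Here one network runs backward in time and the other runs forward, from initial states coupled through their quantiles. The property of quantiles that we need is a discrete form of an idea in Lehmann's comparison of experiments [19].

### D. Main results

All results concern stationary, open, single-class networks with nondecreasing service rates of at most polynomial growth.

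- If the instantaneous service rate at each station becomes more variable, then so does the vector of all currents, at every time. A self-loop detects any failure of this condition (Theorem 1).
- Under this condition, a nonnegative combination of currents either keeps its law or strictly gains variance. The graph decides which (Theorem 2).
- For two stations of $M/M/m$ type, the condition holds at every stable load exactly when the new station is at least as fast at every queue length (Theorem 3). For general stations, being faster is not enough.
- The currents lie between independent Poisson variables and an explicit compound Poisson vector, and both bounds are sharp (Theorem 4). For biases of one sign, this turns the universal formula of [1] into a finite-time inequality.

### E. Outline

Section II introduces the model and the extra customer. Section III proves the comparison principle, and Section IV applies it to $M/M/m$ networks. Section V identifies the two extremes. Section VI treats the single station with feedback, and Section VII lists open directions. The Appendix justifies the differentiations.

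## II. The network, its time reversal and one extra customer

### A. Model and steady state

Let $V$ be a finite set of stations, and let $0$ denote the outside. The directed edges form a set $\mathcal E$ and carry rates $\lambda_{ij}>0$. Self-loops at stations are allowed. Every station can be reached from $0$ and can reach $0$.

Station $i$ has a *profile* $\theta_i:\mathbb Z_+\to[0,\infty)$. Throughout, profiles are nondecreasing, grow at most polynomially, and satisfy $\theta_i(0)=0<\theta_i(1)$. For $m$ servers of speed $\sigma$, the profile is $\sigma\min(n,m)$.

Write $e_i$ and $e_{ij}$ for the unit vectors of stations and edges, and set $e_0=0$ and $\theta_0\equiv1$. The queue lengths $n$ and the currents $J$ jump according to
$$
(n,J)\longrightarrow(n-e_i+e_j,\;J+e_{ij})\quad\text{at rate }\lambda_{ij}\theta_i(n_i).
$$
Let $h$, with $h_0=1$, be the unique solution of the traffic equations
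$$
\sum_j\nu_{ij}=\sum_j\nu_{ji}=:\nu_i,\qquad \nu_{ij}=h_i\lambda_{ij},\qquad i\in V\cup\{0\}.\tag{1}
$$
The *loads* $h_i$ are positive. They depend neither on the profiles nor on the self-loop rates.

We assume stability, $h_i<\sup\theta_i$ for $i\in V$. The stationary queue lengths $N_i$ are then independent [2,3], and their laws satisfy
$$
\pi_i(n+1)\theta_i(n+1)=h_i\pi_i(n),\quad\text{so that}\quad
\mathbb E[\theta_i(N_i)f(N)]=h_i\,\mathbb Ef(N+e_i).\tag{2}
$$
The instantaneous service rate of station $i$, up to a constant factor, is
$$
B_i=\theta_i(N_i),\qquad \mathbb EB_i=h_i .
$$
For servers of unit speed it is the number of busy servers.

We write $J_n(t)$ for the current vector when the network starts from $n$, and $J(t)$ for the stationary one. Thus $\mathbb EJ_{ij}(t)=\nu_{ij}t$.

By (2), the time reversal of the stationary network is a network with the same profiles and loads, and with rates $\lambda^*_{ji}=\nu_{ij}/h_j$ [3]. We record its jumps from $j$ to $i$ on the original edge $(i,j)$, and call the resulting current $J^*$. In the steady state, $J^*(t)$ and $J(t)$ have the same law.

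### B. Measures of variability

For integrable nonnegative variables, $X\le_{cx}Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$. We use two standard facts [20, Section 3.A]. When the means are equal, each of the following is equivalent to $X\le_{cx}Y$:

- $\mathbb E(X-y)^+\le\mathbb E(Y-y)^+$ for every $y$.
- The quantile functions satisfy $\int_0^uQ_X\ge\int_0^uQ_Y$ for every $u\in[0,1]$.

A function $F$ on $\mathbb Z_+^{\mathcal E}$ is *directionally convex* if $F(x+y)-F(x)$ is nondecreasing in $x$ for every $y\ge0$. Inequalities between vectors are componentwise. We write $X\le_{dcx}Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for all such $F$ of at most polynomial growth.

This order compares all covariances and all mixed moments. Taking $F(x)=\pm a\cdot x$ and $F(x)=(a\cdot x-y)^+$ shows that it also implies
$$
a\cdot X\le_{cx}a\cdot Y\qquad\text{for every }a\ge0.\tag{3}
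$$

### C. One extra customer

A *route* from station $i$ is a path of the Markov chain with transition probabilities $p_{kj}=\nu_{kj}/\nu_k$, started at $i$ and stopped at $0$. Let $\xi_i$ be its vector of edge counts, and put $\xi_0=0$. An edge is *downstream* of $i$ if such a route can use it. It is *upstream* of $i$ if the same holds in the reversed network.

We need to compare a customer waiting at $i$ with one who is served there immediately. Define, in law,
$$
J^{+}_{n,i}(t)=e_{iK}+J_{n+e_K}(t),\qquad \mathbb P(K=j)=p_{ij}.
$$

**Lemma 1.** *For every $n$, every $i\in V$ and every $t>0$, there is a coupling in which*
$$
J_n(t)\le J_{n+e_i}(t)\le J^+_{n,i}(t)\le J_n(t)+\xi_i,\tag{4}
$$
*with $\xi_i$ independent of $J_n(t)$. On an edge downstream of $i$, each of the first two inequalities is strict with positive probability. On every other edge all four terms agree.*

*Proof.* Run a base network $n(r)$ from $n$, and draw an independent route from $i$. Let a marker move along this route. While it is at station $k$, it takes its next step at rate
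$$
\Big(\sum_j\lambda_{kj}\Big)\big[\theta_k(n_k(r)+1)-\theta_k(n_k(r))\big]\ge0 .
$$
The marker does not affect the base network. Together they cross $(k,j)$ at rate $\lambda_{kj}\theta_k(n_k(r)+1)$, so they form a copy of the network started from $n+e_i$.

Put a second marker on the same route, one step ahead, and credit it with that first step. With the base network it realizes $J^+_{n,i}$. Given the base network and the route, let the markers move independently until they reach the same position along the route, and together afterwards. The first marker never passes the second, and neither does more than complete the route. This proves (4) and the last assertion.

For strictness, fix a downstream edge. With positive probability the route contains it, the base network is empty throughout $[t/2,t]$, and neither marker moves before $t/2$. On this event the markers have positive rates after $t/2$ until they finish. If both finish by time $t$, the first inequality is strict. If the second finishes while the first stays put, the second inequality is strict. Both outcomes have positive probability. ∎

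## III. Comparison of network currents

### A. The comparison principle

Consider two stable choices of profiles, $\theta$ and $\theta'$, on the same graph with the same rates $\lambda_{ij}$. Primes refer to the second choice.

**Theorem 1.**

*(a) If $B_i\le_{cx}B_i'$ at every station, then $J(t)\le_{dcx}J'(t)$ for every $t\ge0$.*

*(b) If $B_i\le_{cx}B_i'$ fails at some station $i$, then $J_{ii}(t)\le_{cx}J'_{ii}(t)$ fails for some $t>0$ and all sufficiently large values of the self-loop rate $\lambda_{ii}$.*

Self-loops do not affect the queue lengths. So the static condition in (a) is equivalent to the ordering of the currents for all times and all self-loop rates.

### B. Quantile coordinates

Fix a station and drop its index. Put $c(n)=\pi(0)+\dots+\pi(n-1)$, and let $N(u)=n$ for $u\in[c(n),c(n+1))$. Let $T$ be the increasing map of $[0,1)$ that sends each of these intervals affinely onto the next.

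By (2), the slope of $T$ on the $n$th interval is $h/\theta(n+1)$. Hence $T$ is continuous and concave, and
$$
N(Tu)=N(u)+1,\qquad
\int_0^1\theta(N(u))f(u)\,du=h\int_0^1f(Tu)\,du.\tag{5}
$$
Thus $T$ adds one customer. Define $c'$, $N'$ and $T'$ in the same way from $\theta'$.

**Lemma 2.** *If $B\le_{cx}B'$, then for all $u$*
$$
N'(Tu)\le N'(u)+1,\qquad N(T'u)\ge N(u)+1.\tag{6}
$$
*If also $\theta\ne\theta'$, the first inequality is strict on a set of positive measure.*

*Proof.* Since $\theta$ is nondecreasing, $\theta(N(\cdot))$ is the quantile function of $B$. Set $L(u)=h^{-1}\int_0^u\theta(N(w))\,dw$, and define $L'$ likewise. The hypothesis says that $L\ge L'$, and (5) gives $L(Tu)=u=L'(T'u)$. Hence
$$
L(T'u)\ge L'(T'u)=L(Tu).
$$
The function $L$ is strictly increasing wherever it is positive. So $Tu\le T'u$ for $u>0$, and by continuity for $u=0$. Applying the nondecreasing functions $N'$ and $N$ gives (6).

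Suppose that $T=T'$ at every point $c'(n)$. Between these points $T$ is concave and $T'$ is affine, so $T\ge T'$, and hence $T=T'$. Iterating from $u=0$ gives $c=c'$, and then (2) gives $\theta=\theta'$.

If $\theta\ne\theta'$, we therefore have $T(c'(n))<c'(n+1)$ for some $n$. For $u$ slightly to the right of $c'(n)$, this gives $N'(Tu)\le n=N'(u)$. ∎

### C. Interpolation: proof of Theorem 1(a)

Let $U=(U_i)_{i\in V}$ have independent uniform coordinates, and put $N=N(U)$ and $N'=N'(U)$. This couples the two stationary laws. Let $T_i$ and $T_i'$ act on the $i$th coordinate of $U$, and let $T_0$ and $T'_0$ be the identity.

Fix a directionally convex $F$ of at most polynomial growth. For $0\le s\le t$, define
$$
G_s(n,n';x)=\mathbb EF\big(x+J^*_n(s)+J'_{n'}(t-s)\big),\qquad
\Phi(s)=\mathbb E\,G_s(N,N';0).
$$
Here the reversed $\theta$-network and the forward $\theta'$-network evolve independently. We have
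$$
\Phi(0)=\mathbb EF(J'(t)),\qquad \Phi(t)=\mathbb EF(J^*(t))=\mathbb EF(J(t)).
$$
It suffices to prove that $d\Phi/ds\le0$ for $0<s<t$.

Suppress $s$, and for $i,j\in V\cup\{0\}$ define
$$
\begin{aligned}
\alpha_j(n,n')&=\sum_i\nu_{ij}\big[G(n+e_i,n';e_{ij})-G(n+e_j,n';0)\big],\\
\beta_i(n,n')&=\sum_j\nu_{ij}\big[G(n,n'+e_j;e_{ij})-G(n,n'+e_i;0)\big].
\end{aligned}
$$
The backward equations of the two networks give
$$
\partial_sG_s(n,n';0)=\sum_j\frac{\theta_j(n_j)}{h_j}\,\alpha_j(n-e_j,n')
-\sum_i\frac{\theta_i'(n_i')}{h_i}\,\beta_i(n,n'-e_i),
$$
where terms with zero rate are omitted. Evaluate at $(N,N')$ and average over $U$. Apply (5) with $T_j$ in the first sum and with $T_i'$ in the second. This yields
$$
\frac{d\Phi}{ds}=\sum_j\mathbb E\,\alpha_j\big(N,N'(T_jU)\big)-\sum_i\mathbb E\,\beta_i\big(N(T_i'U),N'\big).\tag{7}
$$

We claim that $\alpha_j(n,n')$ is nondecreasing in $n'$ for $j\in V$. Lemma 1, applied to the reversed network, couples $Y=J^*_{n+e_j}(s)$ and $Y^+=J^{*+}_{n,j}(s)$ so that $Y\le Y^+$. The reversed routing probabilities from $j$ are $\nu_{ij}/\nu_j$. Therefore
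$$
\alpha_j(n,n')=\nu_j\,\mathbb E\big[F(Y^++J'_{n'}(t-s))-F(Y+J'_{n'}(t-s))\big],\tag{8}
$$
with $(Y,Y^+)$ independent of $J'_{n'}$. By directional convexity, $F(Y^++z)-F(Y+z)$ is nondecreasing in $z$. By Lemma 1, $J'_{n'}(t-s)$ is stochastically nondecreasing in $n'$. This proves the claim.

Exchanging the roles of the two networks shows that $\beta_i(n,n')$ is nondecreasing in $n$ for $i\in V$.

We can now insert (6) into (7). The terms with index $0$ are unchanged, and we obtain
$$
\frac{d\Phi}{ds}\le\mathbb E\Big[\sum_j\alpha_j(N,N'+e_j)-\sum_i\beta_i(N+e_i,N')\Big].\tag{9}
$$
By the traffic equations (1), each of the two sums in (9) equals
$$
\sum_{i,j}\nu_{ij}\,G(N+e_i,N'+e_j;e_{ij})-\sum_k\nu_k\,G(N+e_k,N'+e_k;0).
$$
So the right side of (9) is zero. ∎

### D. Necessity: proof of Theorem 1(b)

The means of $B_i$ and $B_i'$ agree, so there is a $y$ with $\mathbb E(B_i-y)^+>\mathbb E(B_i'-y)^+$.

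In the stationary network put $W=\int_0^t\theta_i(n_i(r))\,dr$. As $t\downarrow0$, $W/t$ tends to $\theta_i(n_i(0))$ almost surely. These variables are nonnegative with the same mean, so the convergence also holds in $L^1$. The same is true in the second network. Fix $t$ small enough that
$$
\mathbb E(W/t-y)^+>\mathbb E(W'/t-y)^+.
$$

The law of $W$ does not depend on $R=\lambda_{ii}$. Given the queue lengths on $[0,t]$, the current $J_{ii}(t)$ is Poisson with mean $RW$. Hence
$$
\mathbb E\Big(\frac{J_{ii}(t)}{Rt}-\frac Wt\Big)^2=\frac{h_i}{Rt},
$$
and likewise with primes. For large $R$ it follows that $\mathbb E(J_{ii}(t)-Rty)^+>\mathbb E(J_{ii}'(t)-Rty)^+$. ∎

### E. Which currents feel the change

Fix weights $a\ge0$ on the edges. Call a station *visible* if it has an edge of positive weight upstream and an edge of positive weight downstream. For a single counted edge, this says that the station and the edge lie on a common closed walk within $V$.

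**Theorem 2.** *Assume that $B_i\le_{cx}B_i'$ at every station, and let $t>0$. If $\theta_k=\theta_k'$ at every visible station, then $a\cdot J(t)$ and $a\cdot J'(t)$ have the same law. Otherwise*
$$
\operatorname{Var}(a\cdot J(t))<\operatorname{Var}(a\cdot J'(t)).
$$

*Proof.* Take $F(x)=(a\cdot x)^2$ and $0<s<t$. By (8),
$$
\alpha_k(n,n'+e_k)-\alpha_k(n,n')
=2\nu_k\,\mathbb E[a\cdot(Y^+-Y)]\;\mathbb E\big[a\cdot\big(J'_{n'+e_k}(t-s)-J'_{n'}(t-s)\big)\big].
$$
By Lemma 1, the first expectation is positive exactly when a counted edge is upstream of $k$. The second is positive exactly when a counted edge is downstream of $k$. Thus $\alpha_k$ is strictly increasing in $n_k'$ if $k$ is visible, and independent of $n'_k$ otherwise. The same holds for $\beta_k$ as a function of $n_k$.

If $\theta_k\ne\theta_k'$ at a visible station, Lemma 2 makes (9) strict. The second moments then differ, while the means agree.

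Otherwise $T_k=T_k'$ at all visible stations, and (9) is an equality. So $X=a\cdot J(t)$ and $X'=a\cdot J'(t)$ satisfy
$$
0=\mathbb EX'^2-\mathbb EX^2=2\int_0^\infty\big[\mathbb E(X'-y)^+-\mathbb E(X-y)^+\big]dy .
$$
The integrand is continuous, and it is nonnegative by Theorem 1. It therefore vanishes, and the two laws agree. ∎

## IV. $M/M/m$ networks

The hypothesis of Theorem 1 concerns one station at a time, so we again drop the index.

**Theorem 3.**

*(a) Let $\theta$ be concave and $\theta'=\kappa\theta$ with $\kappa\ge1$. Then $B\le_{cx}B'$ at every load $h<\sup\theta$.*

*(b) Let $\theta(n)=\sigma\min(n,m)$ and $\theta'(n)=\sigma'\min(n,m')$, with $1\le m,m'\le\infty$. Then $B\le_{cx}B'$ at every load for which both stations are stable if and only if*
$$
\sigma\le\sigma'\quad\text{and}\quad m\sigma\le m'\sigma'.\tag{10}
$$

Condition (10) is equivalent to $\theta\le\theta'$. It covers adding servers, accelerating them, and pooling their capacity into fewer servers.

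For $X\ge0$ with positive finite mean, let $\hat X$ have the size-biased law, defined by $\mathbb Ef(\hat X)=\mathbb E[Xf(X)]/\mathbb EX$. By (2), $\hat B$ has the law of $\theta(N+1)$. The next lemma turns a one-sided version of this identity into a convex comparison, in the spirit of [21]. We write $\le_{st}$ for stochastic domination.

**Lemma 3.** *Let $\theta'$ be concave and stable at load $h$. Let $K$ be a random nonnegative integer and $X=\theta'(K)$. If $\mathbb EX=h$ and $\hat X\le_{st}\theta'(K+1)$, then $X\le_{cx}B'$.*

*Proof.* Put $y_k=\theta'(k)$ and $b=\sup\theta'$. By concavity, the $y_k$ increase strictly as long as they are below $b$.

The function $\psi_X(y)=\mathbb E(y-X)^+$ has one-sided derivatives $\partial_+\psi_X(y)=\mathbb P(X\le y)$ and $\partial_-\psi_X(y)=\mathbb P(X<y)$. At each $y=y_k\in(0,b)$,
$$
y\,\partial_+\psi_X(y)-\psi_X(y)=h\,\mathbb P(\hat X\le y)\ge h\,\mathbb P(K+1\le k)=h\,\partial_-\psi_X(y).
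$$
Equality holds for $B'$. Hence $\delta=\psi_X-\psi_{B'}$ satisfies
$$
y_k\,\partial_+\delta(y_k)-h\,\partial_-\delta(y_k)\ge\delta(y_k).\tag{11}
$$

The function $\delta$ is affine between consecutive points $y_k$, and $\delta(0)=0$. Since the means agree, $\delta(y)=\mathbb E(X-y)^+-\mathbb E(B'-y)^+$. This tends to zero as $y\uparrow b$ and vanishes outside $(0,b)$.

If $\delta$ were positive somewhere, it would have a positive maximum at some $y_k\in(0,b)$. There the left side of (11) is at most zero, a contradiction. So $\delta\le0$. ∎

*Proof of Theorem 3.* We treat three modifications. In each we construct a variable $X$ that satisfies Lemma 3 and has $\mathbb E[X\mid N]=B$. Jensen's inequality then gives $B\le_{cx}X\le_{cx}B'$.

*Acceleration.* Write $\kappa=e^\tau$. The concave profile $\theta$ increases strictly up to some index $m\le\infty$ and is constant afterwards. Start a pure death chain $K_r$ from $\min(N,m)$, with rates
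$$
d(k)=\frac{\theta(k)}{\theta(k)-\theta(k-1)},\qquad 1\le k\le m.
$$
Then $e^r\theta(K_r)$ is a martingale, so $X=\theta'(K_\tau)$ satisfies $\mathbb E[X\mid N]=B$.

Reweight the law of the chain by $X/h$. This Doob transform is a death chain $\tilde K$. By (2), its initial law is that of $\min(N+1,m)$. Its rate at $k+1$, for $1\le k<m$, is
$$
d(k+1)\frac{\theta(k)}{\theta(k+1)}=\frac{\theta(k)}{\theta(k+1)-\theta(k)}\ge d(k),
$$
by concavity. We can therefore couple the chains so that $\tilde K_r\le K_r+1$ at all times. Since $\hat X$ has the law of $\theta'(\tilde K_\tau)$, Lemma 3 applies. This proves (a).

*Adding servers* ($\sigma=\sigma'$ and $m\le m'$). Take $K=\min(N,m)$, so that $X=B$. Then $\hat X$ has the law of $\sigma\min(N+1,m)$, which is at most $\theta'(K+1)$.

*Pooling* ($m\sigma=m'\sigma'$ and $m'<m<\infty$). Put $M=\min(N,m)$. Arrange $m$ balls, of which $m'$ are white, in an independent uniformly random order. Let $K$ count the white balls among the first $M$. Then $X=\sigma'K$ has conditional mean $\sigma M=B$.

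By symmetry, size-biasing $K$ amounts to conditioning on one specified white ball being among the first $M$. Under this conditioning $M$ becomes size-biased, so by (2) it has the law of $\min(M+1,m)$. Thus $\hat K-1$ has the law of the number of white balls in the first $\min(M,m-1)$ places after the specified ball is deleted from the arrangement.

Deleting a white ball cannot increase the count. So $\hat K\le_{st}K+1$. Since also $\hat K\le m'$, we obtain $\hat X\le_{st}\theta'(K+1)$.

*Conclusion of (b).* Assume (10). If $m\le m'$, accelerate to speed $\sigma'$ and then add servers. If $m>m'$, then (10) forces $m<\infty$. In that case accelerate to speed $m'\sigma'/m$ and then pool.

Conversely, convex order compares the upper ends of the supports, so $m\sigma\le m'\sigma'$. As $h\downarrow0$, we have $\mathbb EB^2=h\,\mathbb E\theta(N+1)=h(\sigma+o(1))$. Hence $\sigma\le\sigma'$. ∎

For general profiles, a faster station can give a less variable current. Take $h=1$ and
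$$
\theta=(0,\tfrac12,2,2,\dots)\ \le\ \theta'=(0,1,2,2,\dots).
$$
Then $B$ takes the values $0,\frac12,2$ with probabilities $\frac15,\frac25,\frac25$, while $B'$ is uniform on $\{0,1,2\}$. So $\operatorname{Var}B=\frac7{10}>\frac23=\operatorname{Var}B'$. Both profiles are bounded, so the limits in Section III D hold in $L^2$. Over a short time, the current on a fast self-loop therefore has smaller variance at the faster station.

## V. The universal law as an upper bound

### A. The two extremes

Let $P(t)$ consist of independent Poisson processes with rates $\nu_{ij}$. Let $C(t)$ be the current when every arriving customer completes its route instantly, as in [6]. It is a compound Poisson process, which jumps by an independent copy of $e_{0j}+\xi_j$ at rate $\lambda_{0j}$. Neither process depends on the profiles.

**Theorem 4.** *For every stable choice of profiles and every $t\ge0$,*
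$$
P(t)\le_{dcx}J(t)\le_{dcx}C(t).
$$
*For fixed $t$, each bound is a limit in total variation of $J(t)$ along a sequence of single-server networks with the same rates $\lambda_{ij}$.*

*Proof.* Let $F$ be directionally convex of at most polynomial growth, and put $\nabla_{ij}F(x)=F(x+e_{ij})-F(x)$. The generators of $P$ and $C$ are
$$
\mathcal PF(x)=\sum_{i,j}\nu_{ij}\nabla_{ij}F(x),\qquad
\mathcal CF(x)=\sum_{i,j}\nu_{ij}\,\mathbb E\nabla_{ij}F(x+\xi_j).
$$
To check the second formula, use $\sum_j\nu_{ij}\mathbb EF(x+e_{ij}+\xi_j)=\nu_i\mathbb EF(x+\xi_i)$ for $i\in V$. By (1), the double sum then reduces to $\sum_j\lambda_{0j}\mathbb E[F(x+e_{0j}+\xi_j)-F(x)]$.

The backward equation, followed by (2) and then (1), gives
$$
\begin{aligned}
\frac{d}{dr}\mathbb EF(x+J(r))
&=\sum_{i,j}\nu_{ij}\,\mathbb E\big[F(x+e_{ij}+J_{N+e_j}(r))-F(x+J_{N+e_i}(r))\big]\\
&=\sum_{i,j}\nu_{ij}\,\mathbb E\nabla_{ij}F(x+J_{N+e_j}(r)).
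\end{aligned}
$$
Each $\nabla_{ij}F$ is nondecreasing. Lemma 1, including the independence of $\xi_j$, therefore yields
$$
\mathbb E\,\mathcal PF(x+J(r))\le\frac d{dr}\mathbb EF(x+J(r))\le\mathbb E\,\mathcal CF(x+J(r)).
$$
Take $P$ and $C$ independent of $J$. It follows that $\mathbb EF(P(s)+J(t-s))$ is nonincreasing in $s$, and that $\mathbb EF(C(s)+J(t-s))$ is nondecreasing in $s$. Comparing $s=0$ with $s=t$ proves both bounds.

For sharpness, give station $i$ one server of speed $\sigma_i$. Then $B_i\in\{0,\sigma_i\}$ and $\mathbb P(N_i>0)=h_i/\sigma_i$.

Attach the routes to the customers. We have $J(t)=C(t)$ whenever the network is empty at times $0$ and $t$. The probability of this event tends to one as all $\sigma_i\to\infty$.

Alternatively, generate $J_{ij}$ and $P_{ij}$ by thinning a common Poisson process on each edge. The expected number of unshared jumps is $t\sum_{i\in V}\sum_j\lambda_{ij}\mathbb E|B_i-h_i|$. It tends to zero as all $\sigma_i\downarrow h_i$. ∎

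When the capacities $\sup\theta_i$ are finite, Theorem 1 gives a sharper upper bound. Among laws on $[0,\sup\theta_i]$ with mean $h_i$, the law on the two endpoints is the largest in convex order. So, at given capacities, the single-server network has the most variable currents.

### B. Generating functions

Let the biases $q_{ij}$ be either all in $[1,\infty)$ or all in $(0,1]$, and write $q^J=\prod q_{ij}^{J_{ij}}$. Then $q^J$ is a convex function of a nonnegative combination of currents. By (3) and Theorem 4,
$$
\mathbb E\,q^{J(t)}\le e^{-t\Delta(q)},\qquad
\Delta(q)=\sum_j\lambda_{0j}\big(1-q_{0j}\bar h_j\big),\qquad \bar h_j=\mathbb E\,q^{\xi_j}.\tag{12}
$$
When finite, the numbers $\bar h_j$ solve $\sum_j\lambda_{ij}(q_{ij}\bar h_j-\bar h_i)=0$ for $i\in V$, with $\bar h_0=1$. These are the equations of the left ground state in [1]. With no bias on the external edges, $\Delta(q)$ is the universal eigenvalue found there.

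Thus, for biases of one sign with $\Delta(q)$ finite, the ratio $e^{t\Delta(q)}\mathbb Eq^{J(t)}$ never exceeds one. In an $M/M/m$ network it is nondecreasing in the number and speed of the servers at each station, by Theorems 1 and 3. Both statements hold at every time and on both sides of the congestion transition.

## VI. Single station with feedback

Consider the example of [1]. One station with $m$ servers has arrival rate $\lambda$. Each busy server sends its customer out at rate $\mu p$ and back to the queue at rate $\mu(1-p)$, where $0<p<1$ and $\lambda<m\mu p$. Let $J(t)$ now denote the feedback current. Then
$$
\Delta(q)=-\frac{\lambda(1-p)(q-1)}{1-(1-p)q},\qquad 0<q<\frac1{1-p}.
$$
Let $S(j)=\sup_q[j\ln q+\Delta(q)]$ be the uncongested Cramér function of [1]. Markov's inequality and (12) give
$$
\mathbb P(J(t)\ge jt)\le e^{-tS(j)}\qquad\text{for all }t>0\text{ and all }j\ge\lambda(1-p)/p .
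$$

The variance shows why faster service produces more noise. Put $W=\int_0^t\min(n(r),m)\,dr$. The martingale $n(t)-n(0)-\lambda t+\mu pW$ has variance $2\lambda t$. The queue length is reversible, and time reversal changes the sign of $n(t)-n(0)$ while preserving $W$. These two variables are therefore uncorrelated, and
$$
(\mu p)^2\operatorname{Var}W=2\lambda t-\mathbb E(n(t)-n(0))^2.
$$
Given the queue lengths, $J(t)$ is Poisson with mean $\mu(1-p)W$. Hence
$$
\operatorname{Var}J(t)=\frac{\lambda(1-p)(2-p)}{p^2}\,t-\frac{(1-p)^2}{p^2}\,\mathbb E\big(n(t)-n(0)\big)^2.\tag{13}
$$
The first term is the universal variance. The second is the part that the queue absorbs by changing its length.

By Theorems 2 and 3, the left side of (13) increases strictly with $m$. So the net current $J_{01}(t)-J_{10}(t)=n(t)-n(0)$ strictly loses variance as $m$ grows. This shows that the restriction to weights of one sign is necessary.

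Finally, the compound Poisson bound cannot be replaced by a compound Poisson representation. For $m<\infty$ and $t>0$, the variable $W$ is nonconstant and at most $mt$. Thus $\operatorname{Var}J(t)>\mathbb EJ(t)$, while $\ln\mathbb Eq^{J(t)}$ grows at most linearly in $q$. A compound Poisson law with the second property has only unit jumps, which contradicts the first.

This conflicts with the Poisson cluster representation stated in [11, Theorem 2.3]. The proof there takes the crossing times of the extra customer to be independent of the other traffic. Our Lemma 1 uses only the independence of the route.

## VII. Conclusions and open directions

For stationary open Jackson networks with nondecreasing profiles of at most polynomial growth, a comparison of one-station equilibrium laws propagates to the joint law of all currents over any time interval. The universal statistics of [1] form the upper end of this order, and Poisson statistics form the lower end. We leave several questions open.

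- Theorem 1 concerns a single time interval. Which condition on the stations orders the joint law of $J(t_1),\dots,J(t_k)$?
- Lemma 1 needs nondecreasing profiles. Does the upper bound of Theorem 4 survive for the decreasing rates that cause condensation in zero-range processes?
- In a closed network with fixed population, a change of servers also changes the mean currents. Is there a comparison after matching the means?
- Is there a multi-class version, at least for networks that retain the product form?

## Appendix: Moments and differentiation

Realize the network by giving each customer an independent route. Route lengths have geometric tails. The number of jumps up to time $t$ is at most the total route length of the initial customers and of a Poisson number of arrivals. Hence the network does not explode, and for every integer $k\ge1$,
$$
\mathbb E|J_n(t)|^k\le C_{k,t}(1+|n|)^k,
$$
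where $|\cdot|$ is the sum of the coordinates. The same holds for the reversed network.

For $f$ of at most polynomial growth, conditioning on the first jump gives the backward equation
$$
\frac d{dr}\mathbb Ef(J_n(r))=\sum_{(i,j)\in\mathcal E}\lambda_{ij}\theta_i(n_i)\,
\mathbb E\big[f(e_{ij}+J_{n-e_i+e_j}(r))-f(J_n(r))\big].
$$

Currents are nondecreasing in time and almost surely do not jump at a given time. By dominated convergence, $\mathbb EF(x+J^*_n(r)+J'_{n'}(r'))$ is jointly continuous in $(r,r')$. Its partial derivatives are finite sums of functions of the same form, so it is continuously differentiable. For $x=0$ and $r,r'\le t$, these derivatives are bounded by a polynomial in $|n|+|n'|$.

Stability and monotonicity of the profiles give $N$ and $N'$ tails that are at most geometric. We may therefore differentiate under the expectation defining $\Phi$. The same argument covers the interpolations in Theorem 4, since $P(t)$ and $C(t)$ have moments of all orders.
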